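# A well-posedness criterion for port-Hamiltonian systems with a moving interface in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two homogeneous port-Hamiltonian media that fill the whole space and are separated by a moving graph, across which the conservation laws hold. For isotropic acoustics in dimensions two and three, and for the isotropic Maxwell equations without charges, we show that every uniformly subsonic Lipschitz interface generates an evolution family if and only if one of the two energy densities dominates the other. Sufficiency holds for all systems of constant rank, with an energy bound that is uniform in time. If the acoustic or electromagnetic densities are not ordered, then existence and uniqueness each fail for some interface of arbitrarily small speed. In the plane, such an interface can emit a nonzero wave of finite energy from the state of rest.

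## I. Introduction

Diagne and Maschke [1] described two systems of conservation laws coupled by a moving interface as one port-Hamiltonian system, in which the interface velocity is a port variable. In the linear case this leads to a non-autonomous equation
$$\dot x(t)=\mathcal J\big(\mathcal Q_{l}(t)x(t)\big).$$
Here $\mathcal J$ is formally skew-symmetric, and $\mathcal Q_l$ equals $\mathcal Q^-$ on one side of the interface $l$ and $\mathcal Q^+$ on the other.

Kilian, Maschke, Mironchenko and Wirth analyzed such systems on an interval, first for a stationary interface [2] and then for a moving one [3]. They obtained Kato-stability under a restrictive relation between $\mathcal Q^-$ and $\mathcal Q^+$. Their example shows that the underlying estimate can fail without that relation, and they asked when an evolution family is generated. This leaves open whether well-posedness can really depend on a compatibility between the two media.

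Two mechanisms of ill-posedness are classical. If the interface speed lies between the two wave speeds, the number of outgoing waves does not match the number of interface conditions [4]; see [5], [6] for recent work on this regime. Coefficients that oscillate rapidly in time in the bulk can destroy energy estimates [7] and, together with lower-order terms, uniqueness [8]. Neither mechanism covers two constant media and a slow interface.

A smooth slow interface can be frozen by a change of coordinates, as in [9]. The resulting estimates involve its acceleration, however, whereas the input of the port-Hamiltonian model is its velocity.

**Contribution.** We show that in two and three dimensions a compatibility condition is needed when only the velocity and slope are bounded, and we determine it for isotropic acoustic and electromagnetic media. Section II introduces the model. We work on the whole space with the ideal coupling, in which all conservation laws hold across the interface. The resistive interface relation of [2], [3] is not treated.

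In Section III we prove generation for systems of constant rank and uniformly subsonic interfaces, provided that $\mathcal Q^+-\mathcal Q^-$ is semidefinite. The proof combines energy and momentum. This idea is related to the one-sided conditions of Hurd and Sattinger [4], the multipliers of Cooper and Strauss [10], and the monotonicity conditions for stationary transmission problems in [11], [12].

Section IV contains the main result. For *every* unordered pair of isotropic acoustic media in the plane, some arbitrarily slow Lipschitz interface admits a nonzero finite-energy solution with zero initial state. The interface is smooth except at one point of space-time. The criterion follows in Corollary IV.9.

The proof uses guided modes of gratings, which go back at least to [11], and parametric resonance, as in [7]. Deriving non-uniqueness from a self-similar instability is an idea familiar from fluid dynamics [13]. Here the instability is detected by a Fredholm determinant.

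**Notation.** Points of $\mathbb R^d$ are written $\mathbf r=(y,z)$ with $z\in\mathbb R$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ in space, and the dot product is bilinear. The spatial gradient is $\nabla$, and $\partial=(\partial_t,\nabla)$. The divergence of a space-time field is taken in all variables. Constants $C$ may change from line to line.

## II. Port-Hamiltonian Formulation

Let $P_1,\dots,P_d\in\mathbb R^{n\times n}$ be symmetric, and put $\mathcal J=\sum_jP_j\partial_j$ and $P(\xi)=\sum_j\xi_jP_j$. Let $\mathcal Q^\pm$ be constant symmetric positive definite matrices.

An *interface of speed at most $v$* is a measurable function $l\colon\mathbb R\times\mathbb R^{d-1}\to\mathbb R$ with $|l(t,y)-l(s,y)|\le v|t-s|$. Its color function $\chi_l$ is the indicator of $\{z>l(t,y)\}$. We study
$$\partial_tx=\mathcal J(\mathcal Q_lx),\qquad \mathcal Q_l=(1-\chi_l)\mathcal Q^-+\chi_l\mathcal Q^+, \tag{1}$$
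with Hamiltonian $\mathcal H_t(x)=\frac12\langle\mathcal Q_l(t)x,x\rangle$. The state space $X$ is the closure of $\mathcal JC_c^\infty$ in $L^2(\mathbb R^d,\mathbb R^n)$.

**II.1 Definition.** A *solution* with initial state $x_0$ at time $s$ is a function $x\in L^2_{\rm loc}([s,\infty)\times\mathbb R^d,\mathbb R^n)$ such that
$$\int_s^\infty\!\!\int x\cdot(\partial_t\phi-\mathcal Q_l\mathcal J\phi)+\int x_0\cdot\phi(s)=0 \tag{2}$$
for all $\phi\in C_c^\infty(\mathbb R^{1+d},\mathbb R^n)$. It has *finite energy* if it is square-integrable on $(s,\tau)\times\mathbb R^d$ for every $\tau>s$.

The interface *generates an evolution family* if there is a strongly continuous evolution family $(U(t,s))_{t\ge s}$ on $X$ such that $U(\cdot,s)x_0$ is the only solution, for all $s\in\mathbb R$ and $x_0\in X$.

By mollification, (2) extends to compactly supported $\phi$ with $\phi,\partial_t\phi,\mathcal J\phi\in L^2$.

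**II.2 Example.** (a) *Acoustics.* Let $\mathcal J(e_1,e_2)=-(\operatorname{div}e_2,\nabla e_1)$ and $\mathcal Q^\pm=\operatorname{diag}(1/\rho^\pm,a^\pm I_d)$. For $d=1$ this is the differential expression of [3]. Write $\rho_l,a_l$ for the functions equal to $\rho^\pm,a^\pm$ on the two sides of the interface. Then $x=(\rho_lu_t,-\nabla u)$ solves (1) whenever $u\in H^1_{\rm loc}$ satisfies
$$\partial_t(\rho_lu_t)=\operatorname{div}(a_l\nabla u). \tag{3}$$

(b) *Electromagnetism.* Let $d=3$, $\mathcal J(e_1,e_2)=(\operatorname{curl}e_2,-\operatorname{curl}e_1)$ and $\mathcal Q^\pm=\operatorname{diag}(I_3/\varepsilon^\pm,I_3/\mu^\pm)$. Then $X$ consists of the pairs of divergence-free fields. Put $\rho^\pm=\varepsilon^\pm$ and $a^\pm=1/\mu^\pm$. Suppose that $l$ and $u$ do not depend on $y_2$, and let $\mathbf n$ be the unit vector in that direction. If $u$ solves (3), then $x=(\rho_lu_t\mathbf n,-\operatorname{curl}(u\mathbf n))$ solves (1).

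In both cases the wave speeds are $c_\pm=\sqrt{a^\pm/\rho^\pm}$.

## III. Generation of an Evolution Family

We use the following assumptions.

- **(A1)** The rank of $P(\xi)$ is positive and constant for $\xi\ne0$.
- **(A2)** $\mathcal Q^+\ge\mathcal Q^-$ or $\mathcal Q^+\le\mathcal Q^-$.

Let $\underline c$ be the infimum of the moduli of the nonzero eigenvalues of $P(\xi)\mathcal Q^\pm$ over $|\xi|=1$. It is positive by (A1). In Example II.2, (A1) holds, $\underline c=\min c_\pm$, and (A2) reads $(\rho^+-\rho^-)(a^+-a^-)\le0$.

**III.1 Theorem.** *Assume (A1) and (A2). Every interface of speed at most $v<\underline c$ generates an evolution family. The operators $U(t,s)$ are invertible, and for $x_0\in X$,*
$$\frac{\underline c-v}{\underline c+v}\,\mathcal H_s(x_0)\le\mathcal H_t(U(t,s)x_0)\le\frac{\underline c+v}{\underline c-v}\,\mathcal H_s(x_0). \tag{4}$$

*Proof.* Let $\mathcal Q^+\ge\mathcal Q^-$. The other case follows by the reflection $z\mapsto-z$.

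*Momentum.* Let $M$ be the Fourier multiplier with symbol $\xi_dP(\xi)^\dagger$, where $\dagger$ denotes the Moore–Penrose inverse. It is self-adjoint, and it is bounded by (A1).

For $x\in X$ we have $\hat x(\xi)\in\operatorname{ran}P(\xi)$, so we may write $\hat x=P(\mathcal Q^-)^{1/2}\psi$. With $E=(\mathcal Q^-)^{1/2}P(\mathcal Q^-)^{1/2}$ we get $\hat x^*P^\dagger\hat x=\psi^*E\psi$ and $\hat x^*\mathcal Q^-\hat x=|E\psi|^2$. The nonzero eigenvalues of $E$ have modulus at least $\underline c|\xi|$. Hence
$$|\langle Mx,x\rangle|\le\underline c^{-1}\langle\mathcal Q^-x,x\rangle,\qquad x\in X. \tag{5}$$
Moreover, $\langle M\mathcal Je,x\rangle=\langle\partial_ze,x\rangle$ for $x\in X$ and $e\in H^1$.

*Existence.* Let $\mathcal Q_k$ be space-time mollifications of $\mathcal Q_l$ with nonnegative kernels. The speed bound gives
$$(\partial_t-v\partial_z)\mathcal Q_k\le0\le(\partial_t+v\partial_z)\mathcal Q_k .$$
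The map $t\mapsto\chi_l(t)$ is continuous in $L^1_{\rm loc}$. Thus $\mathcal Q_l(t)$ is strongly continuous, and $\mathcal Q_k(t)\to\mathcal Q_l(t)$ strongly for every $t$.

The system $\dot x=\mathcal J(\mathcal Q_kx)$ is symmetrizable hyperbolic with smooth coefficients, and its propagation speed is bounded independently of $k$. Solutions with data in $\mathcal JC_c^\infty$ stay in that space and satisfy
$$\frac d{dt}\langle(\mathcal Q_k\pm vM)x,x\rangle=\big\langle\big((\partial_t\pm v\partial_z)\mathcal Q_k\big)x,x\big\rangle .$$
So the form with the minus sign is nonincreasing, and the form with the plus sign is nondecreasing. By (5), the propagators are bounded on $X$ in both time directions, uniformly in $k$.

For $x_0\in X$, a subsequence of the approximate solutions converges weakly at every time. Its limit is a weakly continuous solution $x\colon\mathbb R\to X$ of (1) with $x(s)=x_0$. Put $\mathcal H^\pm_t(x)=\mathcal H_t(x)\pm\frac v2\langle Mx,x\rangle$. These forms are coercive on $X$, so lower semicontinuity yields
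$$\mathcal H_t^-(x(t))\le\mathcal H_s^-(x_0)\quad(t\ge s),\qquad \mathcal H_t^+(x(t))\le\mathcal H_s^+(x_0)\quad(t\le s). \tag{6}$$

*Uniqueness.* Let $g\in C_c^\infty(\mathbb R^{1+d},\mathbb R^n)$. The same approximation and Duhamel's formula give a solution $\psi\in L^\infty(\mathbb R,X)$ of $\dot\psi=\mathcal J(\mathcal Q_l\psi+g)$ that is supported in a backward cone. Put $\phi(t)=-\int_t^\infty(\mathcal Q_l\psi+g)$. Then $\mathcal J\phi=\psi$, and therefore $\partial_t\phi-\mathcal Q_l\mathcal J\phi=g$.

For a solution with $x_0=0$, identity (2) now gives $\int\!\!\int x\cdot g=0$. Hence $x=0$. Backward uniqueness is proved in the same way.

*Continuity.* We have obtained uniformly bounded operators $U(t,s)$ for all real $t,s$, with $U(t,r)U(r,s)=U(t,s)$. Estimates (5) and (6) give (4).

Expand $\mathcal H^-_t(x(t)-x_0)$ and use (6) and weak continuity. This shows that the expression tends to zero as $t\downarrow s$. For $t\uparrow s$, use $\mathcal H^+_t$. Thus $U(\cdot,0)$ is strongly continuous, and so is $U(t,s)=U(t,0)U(s,0)^{-1}$. ∎

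## IV. A Counterexample

We now show that (A2) cannot be replaced by any restriction on the speed.

**IV.1 Theorem.** *Let $d=2$ and $(\rho^+-\rho^-)(a^+-a^-)>0$. There is a constant $\Lambda$, depending only on the media, with the following property. For all $v>0$ and $N\in\mathbb N$ there are a Lipschitz interface $l$ and a real solution $u\in H^1_{\rm loc}(\mathbb R^3)$ of (3) such that:*

1. *$|l_t|\le v$, $|l_y|\le\Lambda$, $l=0$ for $t\le0$, and $l$ is smooth except at $(0,0)$;*
2. *$u$ is supported in a cone $\{|\mathbf r|\le Ct\}$, and for no $\tau>0$ does $u$ vanish identically on $\{t<\tau\}$;*
3. *$\|\partial u(t)\|$ is locally bounded and is $O(t^N)$ as $t\downarrow0$.*

The proof compares two estimates for the response of a smooth interface motion to piecewise linear incident waves. If the theorem were false, this response could grow only polynomially with the duration of the motion (Section IV-B). On the other hand, a corrugated interface traps a mode that slow motions can amplify exponentially (Sections IV-C and IV-D).

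After a reflection we may assume $\rho^+>\rho^-$ and $a^+>a^-$. We may also assume $v\le\underline c/2$. Put $A_l=\operatorname{diag}(\rho_l,-a_l,-a_l)$. A *wave* is a complex-valued $H^1_{\rm loc}$ solution of $\operatorname{div}(A_l\partial u)=0$. A *flat wave* is a wave for $l=0$, where the coefficients are $A_0,\rho_0,a_0$. Three flat waves will be important:
$$f_0=t,\qquad f_1=y,\qquad f_2=z/a_0(z).$$

### A. Smooth and flat interfaces

We call $l$ *regular with bound $K$* if it is smooth, $|l_t|\le v$, and $l$ and its derivatives up to order two are bounded by $K$. Let $\bar c=\sqrt{a^+/\rho^-}$, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $Z=\mathbb T\times\mathbb R$.

**IV.2 Lemma.** *Let $l$ be regular. For $g\in L^2_{\rm loc}$ and Cauchy data in $H^1_{\rm loc}\times L^2_{\rm loc}$, the equation $\operatorname{div}(A_l\partial u)=g$ has exactly one solution in $H^1_{\rm loc}$. Changes in the data, in $g$ or in $A_l$ propagate with speed at most $\bar c$. If $K'$ bounds the second derivatives of $l$, then*
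$$\|\partial u(t)\|\le Ce^{CK'(t-s)}\Big(\|\partial u(s)\|+\int_s^t\|g\|\Big),\qquad t\ge s, \tag{7}$$
*where $C$ depends only on the media and on $\sup|l_y|$. The same holds on $Z$ if $l$ is $2\pi$-periodic in $y$.*

*Proof.* Replace $\chi_l$ by a smooth function of $z-l(t,y)$ with values in $[0,1]$. The resulting equation has propagation speed at most $\bar c$.

In the coordinates $(t,y,z-l)$ it reads $\operatorname{div}(B\partial u)=g$. The matrix $B$ is symmetric and bounded. Its time entry $b_0$ is uniformly positive, and its spatial block $-B'$ is uniformly negative definite. For real $u$,
$$\frac d{dt}\int\big(b_0u_t^2+B'\nabla u\cdot\nabla u\big)=\int\big(2gu_t-(\partial_tB)\partial u\cdot\partial u\big). \tag{8}$$
We have $|\partial_tB|\le CK'$ uniformly in the smoothing. A weak limit gives existence, finite speed and (7).

For uniqueness, pair the difference of two solutions with a solution that has a source in $C_c^\infty$ and vanishes for large $t$. This dual solution is supported in the backward cone of its source. The same pairing therefore proves the statement on domains of dependence. ∎

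Next we describe the smooth tail that a source leaves behind when the interface is flat. Write $p=(t,\mathbf r)$ and $p_0=(1,0,0)$.

**IV.3 Lemma.** *There are a constant $C_1$ and a matrix kernel $\mathcal G(p,p')$, defined for $t-t'>C_1(|\mathbf r|+|\mathbf r'|)$, with the following properties.*

1. *Let $F\in L^2$ have compact support. Let $\tilde u\in H^1_{\rm loc}$ vanish in the distant past and solve $\operatorname{div}(A_0\partial\tilde u)=-\operatorname{div}F$. Then $\partial\tilde u(p)=\int\mathcal G(p,p')F(p')\,dp'$ wherever the kernel is defined for all $p'\in\operatorname{supp}F$.*
2. *For each of the four choices of the signs of $z$ and $z'$, the functions $\mathcal G(2^kp,p')$, $k\ge1$, extend holomorphically to a fixed complex neighborhood of $(p_0,p_0)$. They are bounded there uniformly in $k$.*
3. *There are $\gamma_0>0$ and $\gamma_1,\gamma_2\ge0$ such that, for the one-sided values,*
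$$\mathcal G(2p_0,p_0)=-2\sum_{i=0}^2\gamma_i\,\partial f_i\otimes\partial f_i .$$

*Proof.* For $\theta\in S^1$ with $\pm\theta_2>0$, let $e_\theta(\mathbf r)$ be the sum of the incident wave $e^{i\theta\cdot\mathbf r/c_\mp}$ and its reflected and transmitted waves at frequency one. On each half-plane, $e_\theta$ is a sum of at most two bounded exponentials. Their amplitudes and their complex wave vectors are uniformly bounded.

Let $L_0=-\rho_0^{-1}\operatorname{div}(a_0\nabla)$ and $d\mu=d\theta/(4\pi^2a^\mp)$. We use the eigenfunction expansion for a stratified medium [14], which follows from the Fourier transform in $y$ and the Sturm–Liouville expansion in $z$. It states that, for bounded and rapidly decreasing $m$, the kernel of $m(\sqrt{L_0})$ with respect to $\rho_0\,d\mathbf r'$ is
$$\int_0^\infty\!\!\int_{S^1}m(\omega)\,e_\theta(\omega\mathbf r)\overline{e_\theta(\omega\mathbf r')}\,d\mu\;\omega\,d\omega .$$

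The product in the integrand is a sum of at most four terms $c\,e^{i\omega\Theta}$. Here $\Theta=\xi\cdot\mathbf r-\bar\xi'\cdot\mathbf r'$ has nonnegative imaginary part, and $c,\xi,\xi'$ are bounded functions of $\theta$. Take $m(\omega)=e^{-\epsilon\omega}\sin(\omega(t-t'))/\omega$ and let $\epsilon\downarrow0$. In the stated region, the retarded Green function is then
$$G(p,p')=\int_{S^1}\sum c\,\frac{t-t'}{(t-t')^2-\Theta^2}\,d\mu . \tag{9}$$

Put $\mathcal G=\partial_p\otimes\partial_{p'}G$. Assertion 2 is immediate from (9).

For assertion 1, let $\phi$ be the advanced solution with a test function $g$ as source. Then $\int\tilde ug=\int F\cdot\partial\phi$. If $g$ is supported near $p$, then $\phi(p')=\int G(\cdot,p')g$ near $\operatorname{supp}F$, and the assertion follows.

Finally, the fraction in (9) equals $(t-t')^{-1}+\Theta^2(t-t')^{-3}+O(\Theta^4)$. At $(2p_0,p_0)$, the time entry of $\mathcal G$ is therefore $-2\int|e_\theta(0)|^2d\mu$, and the mixed time-space entries vanish. The spatial block is $-2\int\nabla e_\theta(0)\otimes\overline{\nabla e_\theta(0)}\,d\mu$, which is diagonal by the symmetry $y\mapsto-y$. Since $\partial_ye_\theta$ and $a_0\partial_ze_\theta$ are continuous, assertion 3 follows. ∎

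### B. Uniqueness forces a polynomial bound

Let $l$ be regular and compactly supported. Let $u_i$ be the wave that equals $f_i$ in the distant past. We define the *response* of $l$ by
$$S(l)=\sum_{i=0}^2\gamma_i\int_{\mathbb R^3}(A_l-A_0)\partial u_i\cdot\partial f_i . \tag{10}$$
If instead $l$ is $2\pi$-periodic in $y$ and compactly supported in $t$, then $u_i-f_i$ is periodic. In that case we define $S^{\rm per}(l)$ by integrating over $\mathbb R\times Z$. Both quantities are invariant under translations in $t$ and $y$.

**IV.4 Lemma.** *Fix $v$, $N$ and $\Lambda$, and suppose that no pair $(l,u)$ has the properties in Theorem IV.1. Then for every $K\ge1$ there is a constant $C$ such that the following holds for all $D\ge K$ and all regular $l$ with bound $K$.*

1. *If $|l_y|\le\Lambda$ and $\operatorname{supp}l\subset[-D,D]^2$, then $|S(l)|\le CD^{13}$.*
2. *If $l$ is $2\pi$-periodic in $y$, vanishes for $|t|\ge D$, and satisfies $|l|+|l_y|\le\Lambda$, then $|S^{\rm per}(l)|\le CD^{13}$.*

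*Proof. Step 1: the scattering operator.* Put $\tilde l(t,y)=l(4Dt,4Dy)/(4D)$. Then $S(l)=(4D)^3S(\tilde l)$, and $A_{\tilde l}-A_0$ is supported in $[-\frac14,\frac14]^3$. Let $\Omega=(-1,1)^3$.

For a flat wave $f\in H^1(\Omega)$, let $\tilde u$ be the retarded solution of
$$\operatorname{div}(A_{\tilde l}\partial\tilde u)=-\operatorname{div}\big((A_{\tilde l}-A_0)\partial f\big).$$
To construct it, choose $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $[-\frac12,\frac12]^3$ and $\eta_z=0$ near $z=0$. Then $g=\operatorname{div}(A_0\partial(\eta f))$ satisfies $\|g\|_{L^2}\le C\|f\|_{H^1}$, and $\tilde u+\eta f$ is the solution from Lemma IV.2 with source $g$. Define
$$\mathsf T\partial f=(A_{\tilde l}-A_0)\partial(f+\tilde u),\quad\text{so that}\quad\operatorname{div}(A_0\partial\tilde u)=-\operatorname{div}(\mathsf T\partial f). \tag{11}$$

The gradients of flat waves form a closed subspace of $L^2(\Omega,\mathbb C^3)$. We extend $\mathsf T$ by zero on its orthogonal complement. The second derivatives of $\tilde l$ are $O(D)$, so (7) and Poincaré's inequality give $\|\mathsf T\|\le e^{CD}$.

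*Step 2: a determinant.* For $k\ge1$, let $\mathsf K_k(\delta)$ be the integral operator on $L^2(\Omega,\mathbb C^3)$ with kernel
$$\delta^3\,\mathcal G\big(2^k(p_0+\delta q),\,p_0+\delta q'\big).$$
The branch of $\mathcal G$ is selected by the signs of the last coordinates of $q$ and $q'$. By Lemma IV.3, this is defined for complex $|\delta|\le\delta_0$, where $\delta_0<1/3$ is small and depends only on the media.

Truncate the Taylor series in $q$ at degree $m$. This gives an operator of rank $O(m^3)$ at distance $O(2^{-m})$ from $\mathsf K_k(\delta)$, uniformly in $k$ and $\delta$. Consequently
$$\mathsf K(\zeta,\delta)=\sum_{k\ge1}\zeta^k\mathsf K_k(\delta),\qquad|\zeta|\le\tfrac12,$$
has singular values $s_j\le C\exp(-j^{1/3}/C)$. Both $\mathsf K$ and $\mathsf K_1$ are holomorphic with values in the trace class. Using $|\det(I-E)|\le\prod_j(1+s_j(E))$, see [15, Ch. 3], we obtain
$$\log|\det(I-\mathsf T\mathsf K(\zeta,\delta))|\le CD^4. \tag{12}$$

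*Step 3: a zero of the determinant gives a counterexample.* Suppose that $F=\mathsf T\mathsf K(\zeta,\delta)F$ with $F\ne0$, $0<\delta\le\delta_0$ and $|\zeta|<2^{-N}$. Then $\zeta\neq0$. Define
$$l^\delta(t,y)=\sum_{k\in\mathbb Z}2^{-k}\delta\;\tilde l\Big(\frac{2^kt-1}\delta,\frac{2^ky}\delta\Big).$$
The summands have disjoint supports, so $l^\delta$ has property 1 of Theorem IV.1.

Since $F\in\operatorname{ran}\mathsf T$, Step 1 provides the retarded solution $\tilde u$ of $\operatorname{div}(A_0\partial\tilde u)=-\operatorname{div}F$. Its energy is finite and constant for $t\ge1$. Put
$$\tilde u_0(p)=\delta\,\tilde u\Big(\frac{p-p_0}\delta\Big),\qquad u(p)=\sum_{k\in\mathbb Z}\zeta^k2^{-k}\tilde u_0(2^kp).$$
The $k$-th term vanishes for $t<2^{-k}(1-\delta)$, and all terms are supported in one cone $\{|\mathbf r|\le Ct\}$. The series converges in $H^1_{\rm loc}$.

Consider the cube $p_0+\delta\Omega$. The terms with $k<0$ vanish there. By Lemma IV.3, the terms with $k\ge1$ add up to a flat wave which, rescaled to $\Omega$, is a function $f$ with bounded gradient $\partial f=\mathsf K(\zeta,\delta)F$. Thus $\mathsf T\partial f=F$. By (11) and uniqueness, $\tilde u$ is the scattered wave belonging to $f$. It follows that
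$$(A_{l^\delta}-A_0)\partial u\,(p_0+\delta q)=F(q),\qquad q\in\Omega .$$

Since $u(p/2)=\frac\zeta2u(p)$, the corresponding identity holds on every cube $2^{-k}(p_0+\delta\Omega)$. Summing the equations of the individual terms gives
$$\operatorname{div}(A_0\partial u)=-\operatorname{div}\big((A_{l^\delta}-A_0)\partial u\big).$$
So $u$ is a wave for $l^\delta$.

As $f$ is Lipschitz, Step 1 shows that $\sup_t\|\partial\tilde u(t)\|<\infty$. Hence
$$\|\partial u(t)\|\le C\sum_{2^kt\ge1-\delta}(|\zeta|/2)^k,$$
which gives property 3. Since $F\ne0$, self-similarity shows that $u$ is nonzero on every set $\{t<\tau\}$ with $\tau>0$. The same is then true of its real part or of its imaginary part. This contradicts the hypothesis of the lemma.

*Step 4: the trace.* By Step 3, for $0<\delta\le\delta_0$ the determinant has a holomorphic logarithm on $|\zeta|<2^{-N}$ that vanishes at $\zeta=0$. Its derivative at $\zeta=0$ is $-\Phi(\delta)$, where $\Phi(\delta)=\operatorname{tr}(\mathsf T\mathsf K_1(\delta))$. The Borel–Carathéodory inequality and (12) yield
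$$|\Phi(\delta)|\le CD^4,\qquad0\le\delta\le\delta_0 .$$

On the complex disc $|\delta|\le\delta_0$ we have $|\Phi|\le e^{CD}$. Therefore a Taylor polynomial of $\Phi$ of degree $O(D)$ is within distance one of $\Phi$ on $[0,\delta_0/2]$.

Markov's inequality bounds the derivative of a polynomial of degree $m$ on a fixed interval by $Cm^2$ times its maximum. Three applications give $|\Phi'''(0)|\le CD^{10}$. By Lemma IV.3(3),
$$\Phi(\delta)=-2\delta^3\sum_i\gamma_i\int_\Omega\mathsf T\partial f_i\cdot\partial f_i+O(\delta^4)=-2\delta^3S(\tilde l)+O(\delta^4).$$
This proves assertion 1.

*Step 5: periodic interfaces.* Choose a smooth $\eta\colon\mathbb R\to[0,1]$ with $|\eta'|\le1$, $\eta=0$ on $(-\infty,-2]$ and $\eta=1$ on $[0,\infty)$. Put $l_m=\eta(y)\eta(2\pi m-y)l$.

By Lemma IV.2, the integrand of (10) at a point $(t,y,z)$ depends only on the interface within horizontal distance $2\bar cD$ of $y$. Choose an integer $m=O(D)$ so large that the regions influenced by the two ends are more than a period apart. Then $S(l_{m+1})-S(l_m)=S^{\rm per}(l)$, and assertion 2 follows from assertion 1. ∎

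### C. A trapped mode and its amplification

Consider the stationary interface
$$h(y)=-H\cos2y$$
for large $H$, and write $\rho=\rho_h$, $a=a_h$. A function is *antiperiodic* if it changes sign under $y\mapsto y+\pi$. Let $L$ be the self-adjoint operator $-\rho^{-1}\operatorname{div}(a\nabla)$ on the antiperiodic functions in $L^2(Z,\rho)$.

For $w\in[0,\pi/2]$, let $\hat\rho_w,\hat a_w$ be the even $\pi$-periodic functions equal to $\rho^+,a^+$ on $(0,w)$ and to $\rho^-,a^-$ on $(w,\pi/2)$. The horizontal section of the medium at height $z$ has these coefficients with $w=w(z)$. Here $w(z)=\frac12\arccos(-z/H)$ for $|z|\le H$, continued by constants. Let $\hat L_w=-\hat\rho_w^{-1}\partial_y\hat a_w\partial_y$, acting on antiperiodic functions on $\mathbb T$.

**IV.5 Lemma.** *On odd functions, $\hat L_w\ge\underline c^2$ for every $w$. On even functions, the lowest eigenvalue of $\hat L_w$ attains its minimum $\omega_*^2<\underline c^2$ at exactly one point $w_*$. This point lies in $(0,\pi/2)$, and $\hat L_{w_*}$ has no even eigenfunction with eigenvalue $9\omega_*^2$.*

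*Proof.* Even functions satisfy a Neumann condition at $0$ and a Dirichlet condition at $\pi/2$. Put
$$\varkappa=\sqrt{\frac{\rho^-a^-}{\rho^+a^+}}<1,\qquad\theta_+=\frac{\omega w}{c_+},\qquad\theta_-=\frac{\omega(\pi/2-w)}{c_-}.$$
Matching the value and the flux at $w$ shows that $\omega^2$ is an eigenvalue exactly when
$$\sin\theta_+\sin\theta_--\varkappa\cos\theta_+\cos\theta_-=0. \tag{13}$$

For $0<w<\pi/2$, the lowest eigenvalue is characterized by $\theta_\pm\in(0,\pi/2)$. The corresponding pairs $(w,\omega)$ are parametrized by $\tau=\tan\theta_+\in(0,\infty)$ through
$$\tfrac\pi2\,\omega=c_+\arctan\tau+c_-\arctan(\varkappa/\tau).$$
At the two ends $\omega$ tends to $c_-$ and $c_+$, which are its values at $w=0$ and $w=\pi/2$. The derivative $d\omega/d\tau$ has the sign of
$$(c_+-\varkappa c_-)\tau^2-\varkappa(c_--\varkappa c_+).$$
Both brackets are positive, because $\varkappa c_-/c_+=a^-/a^+$ and $\varkappa c_+/c_-=\rho^-/\rho^+$. So $\omega$ first decreases strictly and then increases strictly.

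For odd functions, $\varkappa$ is replaced by $1/\varkappa$, and both brackets become negative. Then $\omega$ first increases and then decreases, so $\omega\ge\underline c$.

Finally, let $\tau_\pm=\tan\theta_\pm$ at the minimum, so that $\tau_+\tau_-=\varkappa$. With both angles tripled, the left side of (13) equals
$$\varkappa\cos^3\theta_+\cos^3\theta_-\big[(3-\tau_+^2)(3-\tau_-^2)-(1-3\tau_+^2)(1-3\tau_-^2)\big].$$
The bracket is $8(1-\varkappa^2)\ne0$. ∎

We shall move the interface horizontally. For a small smooth function $s(t)$, and for $V=\sin2y$ or $V=\sin y$, define $l$ by
$$l\big(t,\,y+s(t)V(y)\big)=h(y). \tag{14}$$
If $s$ and $\dot s$ are small enough, then $|l|\le H$, $|l_y|\le4H$ and $|l_t|\le v$.

We use the variable $y$ in (14) as a moving coordinate and put $j=1+sV'$. Waves then satisfy $\int\mathfrak L_t(u,\phi)\,dt=0$ for all test functions $\phi$, where
$$\mathfrak L_t(u,\phi)=\int_Z j\rho\Big(u_t-\frac{\dot sV}ju_y\Big)\Big(\phi_t-\frac{\dot sV}j\phi_y\Big)-\frac aju_y\phi_y-jau_z\phi_z .$$
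We have $\mathfrak L_t=\mathfrak L^0+s\mathfrak L^1+\dot s\mathfrak L^2$ up to coefficients of size $O(s^2+\dot s^2)$. Here $\mathfrak L^0$ is the stationary form, and
$$\mathfrak L^1(u,\phi)=\int_ZV'(\rho u_t\phi_t+au_y\phi_y-au_z\phi_z),\qquad\mathfrak L^2(u,\phi)=-\int_Z\rho V(u_t\phi_y+u_y\phi_t). \tag{15}$$

**IV.6 Lemma.** *For large $H$, the bottom of the spectrum of $L$ is an isolated simple eigenvalue $\omega^2$. Its eigenfunction $\varphi$, normalized by $\int_Z\rho\varphi^2=1$, is even and positive for $|y|<\pi/2$. Both $\varphi$ and $\nabla\varphi$ decay exponentially in $z$. For $V=\sin2y$ put*
$$\beta_\nu(\psi)=\int_ZV'(\nu\omega\rho\psi\varphi+a\psi_y\varphi_y-a\psi_z\varphi_z)+(\omega-\nu)\rho V(\nu\psi\varphi_y-\omega\psi_y\varphi).$$
*As $H\to\infty$, we have $\omega\to\omega_*$, the number $b:=\beta_{-\omega}(\varphi)$ tends to a negative limit, and*
$$g_H:=\sup\big\{|\beta_{3\omega}(\psi)|:\ \psi\text{ even},\ L\psi=9\omega^2\psi,\ \|\psi\|_{H^1}\le1\big\}\to0 .$$

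*Proof.* Neumann bracketing at $z=\pm H$ shows that the essential spectrum of $L$ lies in $[\underline c^2,\infty)$. By Lemma IV.5, $L\ge\underline c^2$ on odd functions and $L\ge\omega_*^2$ on even functions.

Let $\rho_*,a_*$ be the coefficients for $w=w_*$, and let $e$ be the corresponding ground state, with $\int_{\mathbb T}\rho_*e^2=1$. Trial functions $e(y)\eta((z-h(w_*))/\sqrt H)$ with $\eta\in C_c^\infty$ show that the bottom of the spectrum tends to $\omega_*^2$. It is therefore an isolated eigenvalue for large $H$. Simplicity and positivity are the usual properties of the ground state on the strip $|y|<\pi/2$ with Dirichlet conditions. Exponential decay follows by separating variables in $|z|>H$.

For even antiperiodic $k$, put
$$q_w(k)=\int_{\mathbb T}\big(\hat a_w|k'|^2-\omega_*^2\hat\rho_w|k|^2\big)\ge0,\qquad k^\perp=k-e\int_{\mathbb T}\rho_*ek .$$
Suppose that $\|k_n\|_{H^1}=1$ and $q_{w_n}(k_n)\to0$. Along a subsequence, $w_n\to w$, and $k_n\to k$ weakly in $H^1$ and strongly in $L^2$. Since $q_w(k)\ge0$, lower semicontinuity forces $q_w(k)=0$ and strong convergence in $H^1$. Hence $w=w_*$ and $k^\perp=0$. It follows that for every $\epsilon>0$ there is $C_\epsilon$ with
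$$\|k^\perp\|_{H^1}^2+|w-w_*|\,\|k\|^2_{H^1}\le\epsilon\|k\|_{H^1}^2+C_\epsilon q_w(k).$$

Apply this to the horizontal sections of $\varphi$, and use
$$\int_Za\varphi_z^2+\int q_{w(z)}(\varphi(\cdot,z))\,dz=\omega^2-\omega_*^2\to0 .$$
With $F(z)=\int_{\mathbb T}\rho_*e\varphi\,dy$, we obtain
$$\|\varphi-eF\|_{L^2(\mathbb R,H^1(\mathbb T))}+\|\varphi_z\|+\|F'\|+\int|w(z)-w_*|F^2dz\to0. \tag{16}$$
In particular, $(\rho-\rho_*)F$ and $(a-a_*)F$ tend to zero in $L^2(Z)$, and $\|F\|\to1$.

Let $E=a_*e'^2-\omega_*^2\rho_*e^2$. Away from the jumps, $E'=-4\omega_*^2\rho_*ee'$. By (16),
$$b\to\int_{\mathbb T}\big(V'E-4\omega_*^2\rho_*Vee'\big)=4V(w_*)\Big[\Big(\frac1{a^+}-\frac1{a^-}\Big)(a_*e')^2-\omega_*^2(\rho^+-\rho^-)e^2\Big](w_*)<0 .$$

Now take any sequence $H\to\infty$ and functions $\psi$ as in the definition of $g_H$. The functions $\Psi(y)=\int\psi F\,dz$ are bounded in $H^1(\mathbb T)$. Test the equation for $\psi$ with $k(y)F(z)$, where $k$ is smooth. By (16), every weak limit of $\Psi$ is an even element of $\ker(\hat L_{w_*}-9\omega_*^2)$. By Lemma IV.5 it is zero.

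Again by (16), $\beta_{3\omega}(\psi)$ equals a fixed bounded linear functional of $\Psi\in H^1(\mathbb T)$, up to $o(1)$. So it tends to zero. ∎

Let $\mathcal X$ be the space of antiperiodic Cauchy data $(u,u_t)\in H^1(Z)\times L^2(Z)$, with the energy norm. The stationary interface generates a unitary group $T(\tau)$ on $\mathcal X$. Put
$$\sigma(u,\phi)=\int_Z\rho(u_t\phi-u\phi_t),\qquad\mathbf e=(\varphi,i\omega\varphi),\qquad\Pi Y=\frac{\sigma(Y,\bar{\mathbf e})}{2i\omega}\,\mathbf e .$$
Then $\Pi$ is the spectral projection for the isolated simple eigenvalue $i\omega$ of the generator of $T$.

Let $u$ be a wave for a motion (14), and let $\phi_\pm=\varphi e^{\mp i\omega t}$. In the moving coordinates put
$$m_\pm(t)=\int_Z\rho\big[(ju_t-\dot sVu_y)\phi_\pm-u\,\partial_t\phi_\pm\big].$$
This equals $\sigma(u,\phi_\pm)$ when $s=\dot s=0$. Test the equation for $u$ with $\phi_\pm$, and the stationary equation for $\phi_\pm$ with $u$. Subtracting gives
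$$\dot m_\pm=(\mathfrak L_t-\mathfrak L^0)(u,\phi_\pm). \tag{17}$$

**IV.7 Lemma.** *There is a value of $H$, depending only on the media, with the following property. For every $v>0$ there is a motion (14) with $V=\sin2y$ and $s\in C_c^\infty(0,t_*)$ for some $t_*$, such that $|l_t|\le v$, $|l_y|\le4H$, and the propagator $W$ on $\mathcal X$ over $[0,t_*]$ satisfies*
$$\Pi W\Pi=\alpha\Pi,\qquad|\alpha|>1 .$$

*Proof.* Fix $\vartheta\in C_c^\infty(0,1)$ with $\vartheta\ge0$ and $\int\vartheta=1$. Take $s=2\epsilon\vartheta(\epsilon t)\cos2\omega t$ and $t_*=1/\epsilon$. The interface is even and $\pi$-periodic, so the evolution preserves evenness and antiperiodicity.

Let $u$ have initial data $\mathbf e$. The coefficients of $\mathfrak L_t$ have time derivatives $O(\epsilon)$. The argument based on (8), applied in the moving coordinates, bounds $\|u\|_{H^1}+\|u_t\|$ on $[0,1/\epsilon]$ by a constant independent of $H$ and of small $\epsilon$.

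Keep $H$ fixed, put $\tau=\epsilon t$, and let $\epsilon\to0$ along a subsequence. For $\nu\in\{\pm\omega,\pm3\omega\}$, the functions $e^{-i\nu t}u$ have weak-$*$ limits $U_\nu$ in $L^\infty((0,1),H^1)$. Then $e^{-i\nu t}u_t$ tends to $i\nu U_\nu$. Testing the equation with $\eta(\epsilon t)e^{-i\nu t}\psi$ gives $LU_\nu=\nu^2U_\nu$. In particular, $U_{\pm\omega}=\alpha_\pm(\tau)\varphi$.

By (17), the functions $m_\pm$ are uniformly Lipschitz in $\tau$. They therefore converge uniformly, with limits $\pm2i\omega\alpha_\pm$.

By (15), $\beta_\nu(\psi)$ is the value of $(s\mathfrak L^1+\dot s\mathfrak L^2)(\psi e^{\pm i\nu t},\phi_\pm)$ for $s=e^{\pm i(\omega-\nu)t}$. Hence the limit of (17) is
$$\pm2i\omega\,\alpha_\pm'=\vartheta\big(b\,\alpha_\mp+\beta_{3\omega}(U_{\pm3\omega})\big),\qquad\alpha_+(0)=1,\quad\alpha_-(0)=0 .$$
Consequently
$$\Big|\alpha_+(1)-\cosh\frac b{2\omega}\Big|\le Cg_H,$$
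with $C$ independent of $H$. By Lemma IV.6 we can fix $H$ so that $\cosh(b/2\omega)-Cg_H>1$. Since $\alpha=m_+(1/\epsilon)/(2i\omega)$ tends to $\alpha_+(1)$, any sufficiently small $\epsilon$ in the subsequence has the required properties. ∎

From now on $H$ and $W$ are fixed, and $\Lambda=5H$.

### D. Coupling the mode to the incident waves

An *entry motion* is a regular interface $I$ on $t\le0$ with the following properties:

- it is even and $2\pi$-periodic in $y$;
- $|I|\le H$ and $|I_y|\le4H$;
- it vanishes in the distant past and equals $h$ near $t=0$.

Its translate $I'(t,y)=I(t,y+\pi)$ is again an entry motion. Let $u_i^I$ be the wave for $I$ that equals $f_i$ in the distant past. Let $Y_i^I$ be the Cauchy data of $u_i^I-u_i^{I'}$ at $t=0$.

The function $u_i^I-f_i$ is periodic and compactly supported in $z$, and its translate by $\pi$ is $u_i^{I'}-f_i$. Hence $Y_i^I\in\mathcal X$. Let $\mathcal Y\subset\mathcal X^3$ be the complex linear span of the triples $(Y_0^I,Y_1^I,Y_2^I)$.

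**IV.8 Lemma.** *There is $Y\in\mathcal Y$ for which the numbers $\kappa_i=\sigma(Y_i,\bar{\mathbf e})$ satisfy $\kappa_0\in i\mathbb R\setminus\{0\}$, $\kappa_1=0$ and $\kappa_2\in\mathbb R$.*

*Proof.* We always have $\kappa_1=0$, because $Y_1$ is odd and $\varphi$ is even. The attainable pairs $(\kappa_0,\kappa_2)$ form a linear subspace $\mathcal K$ of $\mathbb C^2$. In particular, $\mathcal K$ is closed.

Fix a slow transition from $0$ to $h$ of the form $\eta(t)h(y)$, and translate it in time so that it ends at $t=-D$. Continue on $(-D,0)$ with (14), where $V=\sin y$, $s=\epsilon s_0$, and $s_0\in C_c^\infty(-D,0)$ is real. For small $\epsilon$ this is an entry motion $I$. Its translate $I'$ is obtained by replacing $\epsilon$ with $-\epsilon$.

Let $u_i^0$ be the waves for $\epsilon=0$. By the energy estimate and uniqueness, the waves in the moving coordinates converge weakly to $u_i^0$ as $\epsilon\to0$. Outside a fixed bounded range of $z$ they equal $f_i$, for $i=0,2$.

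Integrate (17), which applies because $\varphi$ decays exponentially. Subtract the results for $I$ and $I'$, divide by $2\epsilon$, and let $\epsilon\to0$. This shows that
$$\Big(\int_{-D}^0(s_0\mathfrak L^1+\dot s_0\mathfrak L^2)(u_i^0,\varphi e^{-i\omega t})\,dt\Big)_{i=0,2}\in\mathcal K. \tag{18}$$
By linearity, (18) also holds for complex $s_0$. We take $s_0=D^{-1}\vartheta(-t/D)e^{i\omega t}$, so that $\dot s_0=i\omega s_0+O(D^{-2})$, and let $D\to\infty$.

Put $\tilde u_i=u_i^0-f_i$. On $(-D,0)$ the quantity
$$\int_Z\rho(\partial_t\tilde u_i)^2+a|\nabla\tilde u_i|^2+2(a-a_0)\nabla f_i\cdot\nabla\tilde u_i$$
is conserved, and $a-a_0$ has compact support in $Z$. Thus $\|\partial\tilde u_i(t)\|$ is bounded independently of $t$ and $D$. Along a subsequence, the means $\int D^{-1}\vartheta(-t/D)\,\partial\tilde u_i\,dt$ converge weakly in $L^2(Z)$ to real fields $(\pi_i,\Xi_i)$, with time component $\pi_i$.

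Integration by parts in $t$ gives $\nabla\pi_i=0$, and so $\pi_i=0$. For $i=0$, averaging the equation also gives $\operatorname{div}(a\Xi_0)=0$. Since $\Xi_0$ is a weak limit of gradients of compactly supported functions, $\Xi_0=0$.

So the mean of $\partial u_0^0$ tends to $(1,0,0)$, while the mean of $\partial u_2^0$ tends to a real field with zero time component. By (15), the second entry of (18) has a real limit. The first entry tends to
$$-i\omega\int_Z\rho\,\partial_y(V\varphi)=-4i\omega(\rho^+-\rho^-)\int_{-H}^H\sin w(z)\;\varphi(w(z),z)\,dz .$$
This is nonzero because $\varphi>0$ for $|y|<\pi/2$. ∎

*Proof of Theorem IV.1.* Suppose that the conclusion fails for some $v$ and $N$, with $\Lambda=5H$. Then Lemma IV.4 applies.

Let $I$ and $J$ be entry motions, and let $\tau_1,\dots,\tau_{2n}\in[0,\bar\tau]$. We form an interface $l^{I,J}$ from three parts.

- For $t\le0$ it equals $I$.
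- It then runs through $n$ cycles. In the $k$-th cycle it rests for the time $\tau_{2k-1}$, performs the motion of Lemma IV.7, and rests for the time $\tau_{2k}$. Let $t_1$ be the final time of this part and $\mathcal W$ its propagator on $\mathcal X$.
- For $t\ge t_1$ it equals $J(t_1-t,y)$.

Let $R(u,u_t)=(u,-u_t)$, and put $\iota_0=-1$ and $\iota_1=\iota_2=1$. We claim that
$$S^{\rm per}(l^{I,J})-S^{\rm per}(l^{I',J})-S^{\rm per}(l^{I,J'})+S^{\rm per}(l^{I',J'})=\sum_i\iota_i\gamma_i\,\sigma(\mathcal WY_i^I,RY_i^J). \tag{19}$$

The contributions of the times $t<t_1$ to the left side cancel. Let $\psi$ be the difference of the waves $u_i$ for $l^{I,J}$ and $l^{I',J}$. Its data at $t_1$ are $\mathcal WY_i^I$. Let $\phi$ be the wave for $l=l^{I,J}$ that equals $f_i$ in the distant future.

Test the equation for $\psi$ with $\phi-f_i$, and test $\operatorname{div}(A_l\partial\phi-A_0\partial f_i)=0$ with $\psi$. Subtracting gives
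$$\int_{t_1}^\infty\!\!\int_Z(A_l-A_0)\partial\psi\cdot\partial f_i=\int_Z\big[\rho\psi_t(\phi-f_i)-(\rho\phi_t-\rho_0\partial_tf_i)\psi\big]_{t=t_1}.$$
Up to a constant independent of $J$, we have $\phi(t)=\iota_iu_i^J(t_1-t)$. Subtracting the same identity for $J'$ proves (19).

For fixed $I$, $J$ and $\bar\tau$, these interfaces are regular with a common bound and have duration $O(n)$. By Lemma IV.4, (19) is $O(n^{13})$, uniformly in the resting times.

Multiply (19) by $e^{-i\omega\sum_k\tau_k}$ and average over the resting times. This replaces $\mathcal W$ with $(E_{\bar\tau}WE_{\bar\tau})^n$, where
$$E_{\bar\tau}=\frac1{\bar\tau}\int_0^{\bar\tau}e^{-i\omega\tau}T(\tau)\,d\tau .$$
By bilinearity, the triple $Y$ from Lemma IV.8 satisfies
$$\sum_i\iota_i\gamma_i\,\sigma\big((E_{\bar\tau}WE_{\bar\tau})^nY_i,RY_i\big)=O(n^{13}) \tag{20}$$
for every fixed $\bar\tau$.

Since $i\omega$ is an isolated eigenvalue, the spectral theorem gives $\|E_{\bar\tau}-\Pi\|=O(1/\bar\tau)$. Hence $E_{\bar\tau}WE_{\bar\tau}\to\alpha\Pi$ in operator norm. For large $\bar\tau$, this operator has a simple eigenvalue $\alpha_{\bar\tau}$ with $|\alpha_{\bar\tau}|>1$, and the rest of its spectrum lies in the unit disc. The corresponding Riesz projection $\Pi_{\bar\tau}$ tends to $\Pi$.

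Divide (20) by $\alpha_{\bar\tau}^n$. Let first $n\to\infty$ and then $\bar\tau\to\infty$. Using $\sigma(\mathbf e,RY_i)=\sigma(Y_i,\bar{\mathbf e})=\kappa_i$, we find
$$0=2i\omega\sum_i\iota_i\gamma_i\,\sigma(\Pi Y_i,RY_i)=\sum_i\iota_i\gamma_i\kappa_i^2=\gamma_0|\kappa_0|^2+\gamma_2\kappa_2^2>0 .$$
This contradiction proves the theorem. ∎

### E. The criterion

**IV.9 Corollary.** *Consider the acoustic system with $d\in\{2,3\}$, or the Maxwell system, as in Example II.2. Fix $0<v<\min c_\pm$. The following are equivalent.*

1. *$\mathcal Q^+-\mathcal Q^-$ is semidefinite.*
2. *Every Lipschitz interface of speed at most $v$ generates an evolution family on $X$.*
3. *For every such interface and every initial time, the zero state has only the zero solution in the sense of Definition II.1.*
4. *For every such interface and every initial time, each state in $\mathcal JC_c^\infty$ has a solution of finite energy.*

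*For the Maxwell system, condition 1 reads $(\varepsilon^+-\varepsilon^-)(\mu^+-\mu^-)\ge0$.*

*Proof.* By Theorem III.1, condition 1 implies 2. Clearly 2 implies 3 and 4.

Suppose that 1 fails, and take $l$ and $u$ from Theorem IV.1. If $d=3$, extend them so that they are independent of $y_2$. The associated state from Example II.2 violates 3.

To disprove 4, let $\check x$ be the state associated with $\check u(t)=u(-t)$ and the interface $\check l(t)=l(-t)$. It solves (1) and vanishes for $t>0$. The function $\phi(t)=-\int_t^\infty\mathcal Q_{\check l}\check x$ satisfies $\mathcal J\phi=\check x$ and $\partial_t\phi=\mathcal Q_{\check l}\mathcal J\phi$.

Choose $s<0$ with $\mathcal J\phi(s)\ne0$. Then there is $x_0\in\mathcal JC_c^\infty$ with $\int x_0\cdot\phi(s)\ne0$. Suppose that $x$ is a solution of finite energy for $\check l$ with this initial state.

If $d=2$, then $\phi$ is an admissible test function in (2), which gives $\int x_0\cdot\phi(s)=0$. If $d=3$, use $\eta(y_2/m)\phi$ with a cutoff $\eta$ equal to one near zero. The additional term is $O(m^{-1/2})$ by the Cauchy–Schwarz inequality, and letting $m\to\infty$ gives the same contradiction. ∎

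## V. Conclusions

For ideally coupled isotropic acoustic or electromagnetic media in the dimensions considered here, well-posedness for all uniformly subsonic Lipschitz interfaces is equivalent to an ordering of the two energy densities. If they are ordered, the energy changes by at most one Doppler factor, however long the interface moves. If they are not, no speed limit restores existence or uniqueness, and one singular point of the interface in space-time suffices for either to fail.

Several questions are not settled here. The interfaces of Theorem IV.1 are Lipschitz but not $C^1$, and their slope is not small. We do not know the corresponding criterion for $C^1$ interfaces. In three dimensions, the solution that violates uniqueness is independent of one coordinate, so its energy is only locally finite; the non-existence statement does concern finite-energy solutions with smooth compactly supported data. It would also be of interest to decide whether (A2) is necessary for anisotropic or elastic media, and to include the resistive interface ports of [2], [3].
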